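# Market Making in Many Assets Under Hard Inventory Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer who quotes baskets, spreads and indices can offset a sale of one instrument with purchases of others. What must stay small is the net position in each of the $d$ underlying assets. For one asset, Maran, Restelli and Stradi showed that a position limit $H$ forces regret $\Omega(T/H)$ over $T$ rounds. We determine the cost of the limit for any number of assets.

Suppose that instruments have Euclidean norm at most one, each type of request has a known probability of at least $1/m$, and valuation distributions are arbitrary and unknown. The minimax regret is then
$$\Theta\Big(\frac{T\log d}{H}\Big)+\widetilde\Theta\big(m^{1/3}T^{2/3}\big)\qquad\text{and}\qquad \Theta\Big(\frac{T\log d}{H}\Big)+\widetilde\Theta\big(\sqrt{mT}\big)$$
under binary and limit-order-book feedback, respectively. Our algorithm trades unit lots and never exceeds the limit. It requires $H$ to be at least polylogarithmic and, under binary feedback, $T\ge m^4$. The first term is tight up to a constant even for a maker who sees the future.

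For a maker who knows the distributions and chooses quote sizes, we also treat every symmetric convex risk limit. The worst-case fraction of revenue lost equals the hereditary discrepancy of the instruments, capped at one, up to factors polylogarithmic in $d$.

## 1 Introduction

Dealers quote many related instruments from a single book. A desk may sell an index all day and never buy it back, because it buys the constituents instead. Such a desk can be profitable and nearly flat even though no instrument is balanced on its own. Its inventory is a vector, and each trade may move every coordinate.

Maran, Restelli and Stradi [MRS26] formulated market making under inventory constraints as an online learning problem. For one asset, they bound both regret and inventory by $\widetilde O(T^{2/3})$ under two-bit feedback, and by $\widetilde O(\sqrt T)$ with access to the limit order book (LOB). They also show that a limit $H$ costs $\Omega(T/H)$ even when the distributions are known. With $d$ assets there are $d$ limits, and any one of them can block a trade. One might therefore expect the cost to grow polynomially in $d$.

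### 1.1 The Model

In each round, a taker requests a quote on one side of one instrument. The maker posts a price, which the taker accepts or declines according to a private valuation. A trade adds the instrument's exposure vector to the inventory, which must stay in $[-H,H]^d$ at all times. The benchmark is the best randomized price list whose expected net flow is zero in every asset. It has no position limit.

> **Research Question:** How much revenue does a hard position limit cost a maker who trades many assets, and can the optimal trade-off be attained while learning the valuations?

We show that the dimension costs exactly a logarithmic factor, and that the cost of learning is additive.

### 1.2 Related Work

**Market making.** Regret minimization for market makers was studied in [CCCFP25], and LOB feedback in [MR26, VSM26], all without inventory limits. Our starting point is [MRS26]. We borrow its feedback models, its one-sided rounding of prices, and its use of time blocks in the lower bound. The models differ in three respects besides dimension. Our rounds contain one taker instead of a possibly correlated pair, our regret bounds hold in expectation, and we charge for liquidating the final position instead of requiring it to be zero. In stochastic control, multi-asset dealers are treated through high-dimensional Bellman equations with known demand [BG21].

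**Trading with finite storage.** Competitive guarantees are known for adversarial bundle trading with value augmentation [ABLV25], for trading one asset with known distributions [AGWZ26], and for posted prices in stationary two-sided markets [Coh26]. Trade-offs between regret and queue length in two-sided queues appear in [YVY25]. To our knowledge, none of these works determines how the cost of a position limit depends on the dimension.

**Discrepancy.** Online thinning was studied in [DFGR19]. The closest result to ours is due to Smirnov and Vershynin [SV26]. They keep a random walk with *symmetric* steps of norm at most one in $[-H,H]^d$ forever, discarding an $O(1/H)$ fraction of the steps. We use their idea of preserving a density supported inside the body. Our rounding step adapts the self-balancing walk of [ALS21], and Section 7 relies on [DNTT18].

### 1.3 Technical Challenges

**On the order flow.** The flow of trades has mean zero, but it is not symmetric. The Metropolis rule of [SV26] needs reversibility, so it does not apply. Its dimension-free bound is in fact false for our flows. Balancing each instrument separately would restore symmetry, but can forfeit all revenue (Section 6.3).

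**On learning.** Estimated trade rates leave a drift. A drift that is small for each instrument can be large in some asset, and we assume nothing about the conditioning of the instruments. Exploration also creates inventory.

### 1.4 Overview of the Results

**Main results of Section 4.** With known distributions and adjustable sizes, the maker can stay in $[-H,H]^d$ forever and lose at most a fraction $34\log(2d+2)/H$ of the benchmark (Theorem 4.3). This bound is independent of the horizon and of the number of instruments.

**Main results of Sections 5 and 6.** The same loss is attainable with unit lots and unknown distributions.

**Theorem** (Informal version of Theorems 6.2 and 6.3). *If $H\ge C\log^2(2mdT)$, there is an algorithm that never exceeds the limit and has regret $O(T\log(2d)/H)+\widetilde O(\sqrt{mT})$ with LOB feedback. With binary feedback and $T\ge m^4$, the second term becomes $\widetilde O(m^{1/3}T^{2/3})$. For $d\ge2$ and $m\ge4d$, every term is necessary.*

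**Main results of Section 7.** For an arbitrary symmetric convex limit, the worst-case fraction of revenue lost is characterized by hereditary discrepancy, up to polylogarithmic factors (Theorem 7.1).

## 2 Techniques and Proofs at a Glance

**The fill rule.** Let the inventory, up to a random initial shift, have density $f$. We choose quote sizes so that a trade in direction $u$ carries exactly $g(x)$ units of probability past each point $x$, where $g$ does not depend on $u$. The trade then changes the density from $f$ to $f-\langle u,\nabla g\rangle$. This expression is *linear* in $u$, so every mean-zero flow preserves $f$.

The expected size is $\int g$. Serving $k$ directions with one $g$ costs a factor $\sqrt{\log k}$ in the loss, and Carathéodory's theorem reduces $k$ to $d+1$. Fitting a Gaussian into the cube costs another $\sqrt{\log d}$.

**Calibration.** The fill rule needs a flow whose mean is exactly zero. Suppose a price has been accepted $k$ times in $n$ offers, and we next offer it with probability $\rho n/k$. After a suitable initialization, and as long as this probability stays below one, the trades are distributed exactly as independent Bernoulli$(\rho)$ variables, whatever the true acceptance probability. Estimation error therefore never reaches the inventory.

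## 3 Preliminaries

There is a finite set of request types. Type $j$ has a known exposure $u_j\in\mathbb R^d$ and a known probability $p_j\ge1/m$, where $m$ is an even integer. Except in Section 7, we assume $\|u_j\|_2\le1$. Each type $j$ is paired with an opposite type $\bar j$, with $u_{\bar j}=-u_j$ and $p_{\bar j}=p_j$.

The pairs $(J_t,V_t)$ of type and valuation are i.i.d., with $V_t\in[-1,1]$. The maker sees $J_t$ and posts a price $P_t\in[-1,1]\cup\{2\}$ and a size $\theta_t\in[0,1]$. If $V_t\ge P_t$, it receives $r_t=\theta_tP_t$ and its inventory becomes $I_t=I_{t-1}+\theta_tu_{J_t}$. Otherwise $r_t=0$ and $I_t=I_{t-1}$. Initially $I_0=0$. *Unit lots* means that $\theta_t=1$ always.

A buyer of an instrument $w$ has exposure $-w$. A seller has exposure $w$, with price and valuation negated. The price $-1$ forces a trade, and the price $2$ prevents one. Write $S_j(P)=\Pr(V_t\ge P\mid J_t=j)$.

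### 3.1 Feedback Type

Under *binary feedback*, the maker sees only whether the taker accepted. This is the two-bit feedback of [MRS26] with one taker per round. Under *LOB feedback*, the maker also sees $V_t$ whenever the taker declines.

### 3.2 The Inventory Constraints

We require $I_t\in K$ for all $t$, almost surely. Here $K$ is a symmetric convex body with norm $\|\cdot\|_K$, and our main case is $K=[-H,H]^d$. Closing a position $x$ at the worst admissible prices costs
$$\mathrm{Liq}(x)=\min\Big\{\|z\|_1:\sum_jz_ju_j=x\Big\}.$$

### 3.3 The Offline Baseline and The Performance Metrics

A *plan* $\pi$ assigns a price lottery $\pi_j$ to each type. Its acceptance probabilities are $a_j=\mathbb E_{P\sim\pi_j}S_j(P)$, and its revenue is $\sum_jp_j\mathbb E_{P\sim\pi_j}[PS_j(P)]$. The plan is *balanced* if $\sum_jp_ja_ju_j=0$. Let $\mathrm{opt}$ be the supremum of the revenue over balanced plans, and define
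$$R_T=T\cdot\mathrm{opt}-\sum_{t\le T}r_t .$$
No online policy with $\mathbb EI_T=0$ earns more than $T\cdot\mathrm{opt}$ in expectation. Indeed, its time-averaged quotes form a balanced plan if sizes are read as probabilities of quoting.

**Conventions.** The letters $c,C$ denote positive absolute constants, and $G$ is a standard Gaussian vector in $\mathbb R^d$. Let $L=\lceil C_0\log(2mdT)\rceil$. An event is *negligible* if its probability is at most $(2mdT)^Ce^{-cL}$. We choose $C_0$ last, large enough that this is at most $T^{-3}$. Regret and liquidation cost are $O(T)$, so negligible events contribute $O(1)$ to their expectations.

For adapted $Y_t\in\{0,1\}$ with conditional means $y_t$, the process $\exp(\sum(y_t/2-Y_t))$ is a supermartingale. Hence
$$\Pr\Big(\sum Y_t\le\tfrac12\sum y_t-x\Big)\le e^{-x}.\tag{1}$$

## 4 Known Valuations and The Fill Rule

Let $f$ be a continuous log-concave probability density on $\mathbb R^d$. Let $\mathcal C\subset\mathbb R^d$ be finite, and let $b\in[0,1]$. Define
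$$g(x)=b\int_0^1\min_{v\in\mathcal C}f(x-sv)\,ds .$$
For $u\in\mathcal C$, the *fill rule* is
$$\theta(x,u)=\min\Big\{\theta\in[0,1]:\int_0^\theta f(x+su)\,ds\ge g(x+\theta u)\Big\}.$$
The value $\theta=1$ always qualifies, as one sees by taking $v=u$ in the minimum.

**Lemma 4.1.** *If $X\sim f$ and $u\in\mathcal C$, then for every bounded measurable $\psi$,*
$$\mathbb E\int_0^{\theta(X,u)}\psi(X+su)\,ds=\int g\psi .$$

*Proof.* If $u=0$, then $\theta=g/f$ wherever $f>0$, and the claim follows. Let $u\ne0$. We first show that, for $t\in[0,1]$,
$$g(x+tu)\le g(x)+\int_0^tf(x+su)\,ds.\tag{2}$$
Split the integral defining $g(x+tu)$ at $s=t$. For $s\le t$, its integrand is at most $f(x+(t-s)u)$. For $s>t$ and $v\in\mathcal C$,
$$x-(s-t)v=\frac ts\,(x+tu-su)+\Big(1-\frac ts\Big)(x+tu-sv).$$
Log-concavity then gives $\min_vf(x+tu-sv)\le\min_vf(x-(s-t)v)$. Integrating the two bounds proves (2).

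Now fix a line $y+\mathbb Ru$ and set
$$F(t)=\int_{-\infty}^tf(y+su)\,ds,\qquad \widetilde F(t)=F(t)-g(y+tu).$$
The function $\widetilde F$ is continuous, and it is nondecreasing by (2). Also, $0\le F(t-1)\le\widetilde F(t)\le F(t)$.

The fill rule moves the point with coordinate $t$ to the first $t'\ge t$ with $\widetilde F(t')\ge F(t)$. Therefore $t\le\tau<t'$ holds exactly when $t\le\tau$ and $F(t)>\widetilde F(\tau)$. For fixed $\tau$, the set of such $t$ has $dF$-measure $F(\tau)-\widetilde F(\tau)=g(y+\tau u)$. Multiply by $\psi(y+\tau u)$, and integrate over $\tau$ and over the parallel lines. ∎

**Proposition 4.2.** *Let $\sigma>0$ satisfy $\eta:=6\sqrt{\log(2d+2)}/\sigma<1$. Let $\chi:\mathbb R^d\to[0,1]$ be log-concave and $(1/\sigma)$-Lipschitz, with $\mathbb E\chi(\sigma G)\ge1/2$. Let $f$ be the density proportional to $e^{-\|x\|_2^2/(2\sigma^2)}\chi(x)$.*

*For every finitely supported mean-zero law $\mu$ on the unit ball, there is a randomized size $\Theta(x,u)\in[0,1]$ with the following properties.*

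1. *If $X\sim f$ and $Z\sim\mu$ are independent, then $X+\Theta(X,Z)Z\sim f$.*
2. *$\mathbb E\,\Theta(X,u)=1-\eta$ for every $u\in\operatorname{supp}\mu$.*
3. *If $\eta\le1/2$ and $\log\chi$ is $1$-Lipschitz, then $\Theta(x,u)\ge e^{-13}$ whenever $|\langle x,v\rangle|\le\sigma^2$ for all $v\in\operatorname{supp}\mu$.*

*Proof.* The mean-zero laws on $\operatorname{supp}\mu$ form a polytope defined by nonnegativity and $d+1$ equations. Hence $\mu=\sum_i\omega_i\mu_i$ is a mixture of mean-zero laws with at most $d+1$ atoms each. Given $u$, draw a label $i$ with probability $\omega_i\mu_i(u)/\mu(u)$ and use the rule for $\mu_i$. Conditional on the label, $Z\sim\mu_i$ is independent of $X$. We may therefore assume that $\mathcal C=\operatorname{supp}\mu$ has at most $d+1$ points.

Let $\gamma$ be the density of $\sigma G$, so that $f=\gamma\chi/z$ with $z\ge1/2$. Put $\Delta(x)=(\max_{v\in\mathcal C}|\langle x,v\rangle|+1/2)/\sigma^2$. For $v\in\mathcal C$ and $s\in[0,1]$, we have $\gamma(x-sv)\ge(1-\Delta(x))\gamma(x)$. Since $\chi\in[0,1]$ is $(1/\sigma)$-Lipschitz,
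$$f(x-sv)\ge f(x)-2\gamma(x)\big(\Delta(x)+1/\sigma\big).$$
The Gaussian maximal inequality gives $\int\gamma\Delta\le\sqrt{2\log(2d+2)}/\sigma+1/(2\sigma^2)$. As $\sigma\ge1$, the choice $b=1$ yields
$$1\ge\int g\ge1-\frac{3+2\sqrt{2\log(2d+2)}}{\sigma}\ge1-\eta .$$
Choose $b\in[1-\eta,1]$ so that $\int g=1-\eta$, and let $\Theta$ be the fill rule.

Lemma 4.1 with $\psi=1$ gives property 2. For a smooth compactly supported $\varphi$, the lemma with $\psi=\langle u,\nabla\varphi\rangle$ gives
$$\mathbb E\big[\varphi(X+\Theta(X,u)u)-\varphi(X)\big]=\Big\langle u,\int g\,\nabla\varphi\Big\rangle .$$
The right side averages to zero under $\mu$, which proves property 1.

Under the hypotheses of property 3, every point $x+tu-sv$ with $s,t\in[0,1]$ has log-density within $2+2+2=6$ of $\log f(x)$. The three terms come from the linear Gaussian term, the quadratic Gaussian term, and $\log\chi$. The inequality defining the fill rule now implies $\Theta e^6f(x)\ge be^{-6}f(x)$, and $b\ge1/2$. ∎

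**Theorem 4.3.** *Let $K$ be a symmetric convex body such that*
$$\eta=24\sqrt{\log(2d+2)}\;\mathbb E\|G\|_K<1.$$
*For every balanced plan, there is a policy that keeps $I_t\in K$ and $\mathbb EI_t=0$ for all $t\ge1$, and whose expected revenue in each round is $1-\eta$ times that of the plan. For $K=[-H,H]^d$, we have $\eta\le34\log(2d+2)/H$.*

*Proof.* Let $\omega=\mathbb E\|G\|_K$, $\sigma=1/(4\omega)$ and $\chi(x)=(1-2\|x\|_K)_+$. Then $\chi$ is log-concave and $\mathbb E\chi(\sigma G)\ge1/2$. For a unit vector $v$, Jensen's inequality gives $\omega\ge\mathbb E|\langle G,v\rangle|\,\|v\|_K=\sqrt{2/\pi}\,\|v\|_K$. Hence $\chi$ is $(1/\sigma)$-Lipschitz.

Apply Proposition 4.2 to the law of $u_{J}\mathbb 1\{V\ge P\}$ under the plan. Draw $X_0\sim f$, and write $X_t=X_0+I_t$. In round $t$, post a price from the plan with size $\Theta(X_{t-1},u_{J_t})$. The size is irrelevant for types that never trade.

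By induction, $X_t\sim f$ for all $t$. Thus $I_t\in K/2-K/2=K$ and $\mathbb EI_t=0$. Given the type, the size is independent of the price and valuation, so property 2 gives the revenue. For the cube, $\omega\le\sqrt{2\log(2d)}/H$. ∎

## 5 Unit Lots and Unknown Trade Rates

In this section, we execute a plan in unit lots without knowing its acceptance probabilities.

### 5.1 Rounding the Sizes

Let $\mathcal W$ consist of the exposures and the coordinate vectors. Given sizes $\theta_t\in[0,1]$ and vectors $v_t\in\mathcal W$, set $D_0=0$ and
$$\xi_t\sim\mathrm{Bernoulli}\Big(\theta_t-\theta_t(1-\theta_t)\frac{\langle D_{t-1},v_t\rangle}{2L}\Big),\qquad D_t=D_{t-1}+(\xi_t-\theta_t)v_t.\tag{3}$$
The process stops once $|\langle D_t,w\rangle|>L$ for some $w\in\mathcal W$. Until then, conditional on the past,
$$\Pr(\xi_t=1)\in[\tfrac12,\tfrac32]\,\theta_t,\qquad\Pr(\xi_t=0)\in[\tfrac12,\tfrac32]\,(1-\theta_t).\tag{4}$$

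**Lemma 5.1.** *For any fixed input sequence of length at most $T$, stopping is negligible.*

*Proof.* We show by induction that, for $\|\lambda\|_2\le1$,
$$\mathbb E\big[e^{\langle\lambda,D_t\rangle};\ \text{no stop before }t\big]\le e^{3L\|\lambda\|_2^2}.$$
Put $s=\theta_t(1-\theta_t)$ and $z=\langle\lambda,v_t\rangle$, and let $p$ be the conditional mean of $\xi_t$. Then
$$\langle\lambda,D_t\rangle=\langle\lambda',D_{t-1}\rangle+z(\xi_t-p),\qquad\lambda'=\lambda-\frac{sz}{2L}v_t .$$
We have $\|\lambda'\|_2^2\le\|\lambda\|_2^2-sz^2/(2L)$. Also $p(1-p)\le3s/2$ and $|z|\le1$, so the conditional expectation of $e^{z(\xi_t-p)}$ is at most $e^{3sz^2/2}$. The induction hypothesis at $\lambda'$ completes the step.

Taking $\lambda=\pm w/6$ and a union bound shows that the stopping probability is at most $2T|\mathcal W|e^{-L/12}$. ∎

### 5.2 Calibrating the Trade Rates

A *calibrator* holds a coin of unknown success probability $a>0$. It records the number $n$ of tosses and the number $k$ of successes. It is initialized by tossing until $k=L$, which is inverse binomial sampling [Hal45].

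On a *call at rate* $\rho\in[0,1]$, the calibrator halts if $\rho(n+1)>k$. Otherwise it tosses the coin with probability $\rho n/k$ and updates its counts. It outputs $1$ if it tossed and succeeded, and $0$ otherwise. An *ideal* calibrator simply outputs a fresh Bernoulli$(\rho)$ variable.

**Lemma 5.2.** *Consider at most $m$ calibrators with independent coins, and at most $T$ calls. Suppose that each call and its rate are determined by earlier outputs and by independent external randomness.*

1. *The joint law of the outputs and the external randomness is within total variation distance $\Pr(\text{some calibrator halts})$ of the law obtained with ideal calibrators.*
2. *Suppose each rate has the form $(1-\kappa)q$, where $\kappa=\frac12\sqrt{L/k}$ and $q\le a\le6q$. Outside a negligible event, no calibrator halts and every call tosses with probability at least $1/24$.*

*Proof.* Let $\nu_k(n)=\binom{n-1}{k-1}a^k(1-a)^{n-k}$ be the law of the time of the $k$th success. Direct computation gives
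$$a\,\frac nk\,\nu_k(n)=\nu_{k+1}(n+1),\qquad(1-a)(n-1)\nu_k(n-1)=(n-k)\nu_k(n).\tag{5}$$

Fix the external randomness. An output string $\omega$ determines all success counts $k_j$. We claim that
$$\Pr\big(\omega,\ \text{no halt},\ \text{toss counts }(n_j)\big)\le{\Pr}_{\rm ideal}(\omega)\prod_j\nu^{(j)}_{k_j}(n_j),$$
where $\nu^{(j)}$ refers to coin $j$. This holds initially, and each call affects only one factor.

For output $1$, the first identity in (5) bounds the new factor by $\rho\,\nu_{k+1}$. For output $0$, a final count $n$ is reachable without halting only if $\rho n\le k$. In that case, the second identity bounds the new factor by
$$\nu_k(n)\Big(1-\frac{\rho n}k\Big)+\nu_k(n-1)\frac{\rho(n-1)}k(1-a)=(1-\rho)\,\nu_k(n).$$
This proves the claim. Summing over $(n_j)$ shows that the real law, restricted to the event of no halt, is dominated by the ideal law. Part 1 follows.

For part 2, fix $k\ge L$. By Chernoff bounds, success number $k+1$ occurs by toss $(1+\kappa)k/a$, except with probability $e^{-\kappa^2k/12}=e^{-L/48}$. Success number $k$ occurs after toss $k/(2a)$, except with probability $e^{-k/6}$. Take a union bound over the calibrators and over $L\le k\le L+T$. On the remaining event,
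$$\rho(n+1)\le(1-\kappa^2)k\le k,\qquad \rho n/k\ge q/(4a)\ge1/24 .\qquad∎$$

### 5.3 Executing a Plan

The input consists of a length $\tau\le T$, a width $h\ge L$, a plan $\pi$, and target rates $q_j\in(0,1]$ with $\sum_jp_jq_ju_j=0$. Each type has a freshly initialized calibrator. Tossing its coin means posting a price drawn from $\pi_j$, and success means a trade. A call that does not toss posts the price $2$.

Let $\phi(t)=1-t/h$ on $[0,h-1]$ and $\phi(t)=e^{h-1-t}/h$ beyond. Set
$$\chi(x)=\phi(\|x\|_\infty),\qquad\sigma=\frac h{2\sqrt{2\log(2d)}} .$$
The function $\phi$ is decreasing, log-concave, $(1/h)$-Lipschitz and at least $1-t/h$. Its logarithm is $1$-Lipschitz. Hence all of Proposition 4.2 applies, with $\eta\le17\log(2d+2)/h\le1/2$ and $\sigma^2\ge L$.

Put $\delta_t=\min\{1/2,\sqrt{C_1Lm/t}\}$ for a large constant $C_1$. Let $\Theta_t$ be the rule for the mean-zero law that gives $u_j$ weight $(1-\delta_t)p_jq_j$ and puts the remaining weight at zero. Throughout, to *abort* is to post the price $2$ forever.

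**Algorithm 1 (Execute).** Draw $X=X_0\sim f$ and set $D=0$. For $t=1,\dots,\tau$, with $j=J_t$ and $\kappa=\frac12\sqrt{L/k_j}$:

1. Abort if $\|X\|_\infty>2h$, if $\max_i|\langle X,u_i\rangle|>\sigma^2$, if the rounding has stopped, or if $\kappa q_j>\delta_t$.
2. Draw $\theta_t=\Theta_t(X,u_j)$. Draw $\xi_t$ as in (3), with $v_t=u_j$.
3. If $\xi_t=0$, post $2$ and privately draw $A_t\sim\mathrm{Bernoulli}((1-\delta_t)q_j)$.
4. If $\xi_t=1$, do one of the following, and let $A_t$ indicate a trade.
   - With probability $1-\delta_t$, call calibrator $j$ at rate $(1-\kappa)q_j$. Abort if it halts.
   - With probability $(1-\delta_t)\kappa q_j$, post $-1$.
   - Otherwise, post $2$.
5. If $A_t=1$, add $\theta_tu_j$ to $X$ and $(\xi_t-\theta_t)u_j$ to $D$.

When $q_j\le a_j$ for all $j$, write
$$\mathrm{rev}(\pi,q)=\sum_jp_j\frac{q_j}{a_j}\,\mathbb E_{P\sim\pi_j}[PS_j(P)]$$
for the revenue of $\pi$ thinned to the rates $q$. Terms with $a_j=0$ are zero.

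**Proposition 5.3.** *Algorithm 1 never moves the inventory more than $6h$ from its starting point in $\|\cdot\|_\infty$. If $q_j\le a_j\le6q_j$ for all $j$, then the following hold with $\mathcal E=C(\tau\log(2d)/h+\sqrt{Lm\tau})$.*

1. *The expected revenue is at least $\tau\,\mathrm{rev}(\pi,q)-\mathcal E$. The expected liquidation cost of the inventory change is at most $\mathcal E$.*
2. *Outside a negligible event there is no abort, and in every round a price is drawn from $\pi_{J_t}$ with probability at least $c_1=e^{-13}/96$, conditional on the past and on $J_t$.*

*Proof.* The inventory changes by $\xi_tA_tu_{J_t}$ in round $t$, so its total change is $X-X_0+D$. This has norm at most $4h+L$ whenever step 1 is passed, and one round adds at most $1$.

First use ideal calibrators. Given the past and $(J_t,\theta_t,\xi_t)$, the variable $A_t$ is Bernoulli with parameter $(1-\delta_t)q_{J_t}$. We may therefore generate the entire sequence $(J_t,\theta_t,A_t,X_t)_{t\le\tau}$ first, ignoring aborts, and draw the $\xi_t$ afterwards. Proposition 4.2 gives $X_t\sim f$ for all $t$. Each cause of an abort is negligible:

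- We have $f\le2\gamma\chi$, and $\chi\le e^{-h}$ outside $[-2h,2h]^d$. The tests on $X$ thus fail with probability at most $2e^{-h}+4me^{-\sigma^2/2}$ per round.
- Conditional on the generated sequence, Lemma 5.1 applies to the rounds with $A_t=1$.
- By (4) and property 3 of Proposition 4.2, each round before an abort increases $k_j$ with conditional probability at least $cq_j/m$. Since $k_j$ starts at $L$, inequality (1) gives $k_j\ge c'q_jt/m$ in round $t$, outside a negligible event. But $\kappa q_j>\delta_t$ requires $\delta_t<1/2$ and $k_j<q_j^2t/(4C_1m)$. This is impossible for large $C_1$.

Let $Y_j$ count the real trades of type $j$, and let $\bar Y_j=\sum_tA_t\mathbb 1\{J_t=j\}\ge Y_j$. By (4) and property 2 of Proposition 4.2,
$$\mathbb E\sum_j(\bar Y_j-Y_j)\le\tfrac32\eta\tau+O(1).$$
Each $\bar Y_j$ is a sum of independent indicators, so
$$\mathbb E\sum_j|\bar Y_j-\tau p_jq_j|\le\sum_t\delta_t+\sum_j\sqrt{p_j\tau}\le C\sqrt{Lm\tau}.$$
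Hence $\mathbb E\sum_j|Y_j-\tau p_jq_j|\le\mathcal E$. By Lemma 5.2, this bound and the negligibility of aborting also hold with real calibrators.

The inventory change equals $\sum_j(Y_j-\tau p_jq_j)u_j$, which gives the liquidation bound. A trade made by calibrator $j$ has mean price $\bar P_j=\mathbb E_{\pi_j}[PS_j(P)]/a_j\in[-1,1]$. The expected number of other trades is at most $\sum_t\delta_t$. The expected revenue is therefore at least $\sum_j\bar P_j\,\mathbb EY_j-2\sum_t\delta_t$, which proves part 1.

Finally, a toss occurs with conditional probability at least $(e^{-13}/2)\cdot(1/2)\cdot(1/24)$, which proves part 2. ∎

## 6 Binary Feedback and LOB Access

### 6.1 Our Algorithm

One algorithm covers both feedback models. Set $N=\alpha=\lceil(T/m)^{1/3}\rceil$ under binary feedback, and $N=\lceil\sqrt T\rceil$, $\alpha=L$ under LOB feedback. We use the price $2$ and the grid $\{-1+2i/N:0\le i\le N\}$. The $N$ grid prices other than $-1$ are called *unknown*.

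Epochs are indexed by $\ell\ge0$. For a large constant $C_2$, their parameters are
$$\epsilon_\ell=2^{-1-\ell/2},\qquad T_\ell=2^\ell\lceil4C_2Lm\alpha\rceil,\qquad h_\ell=L+\frac H{100}\sqrt{T_\ell/T}.$$
We drop the index $\ell$ when it is clear.

**Probes.** A probe samples a taker's response without a lasting change of inventory. Under binary feedback, wait for the desired type and post the desired price. If it is accepted, wait for the opposite type and post $-1$. Post $2$ while waiting. Under LOB feedback, post $2$ and read the valuation.

A probing stage of size $Q\ge L$ collects $Q$ probes of each type. We give it a fixed length of $8m^2Q$ rounds under binary feedback and $4mQ$ rounds under LOB feedback, and abort if it does not finish. By (1), this is negligible.

**Estimates.** A round of type $j$ *observes* $(j,P)$ if the posted price equals $P$ under binary feedback, or is at least $P$ under LOB feedback. In either case, the maker learns $\mathbb 1\{V_t\ge P\}$. Successive observations of a pair are i.i.d.

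Let $\widehat S$ be the mean of the $n$ observations of a pair with unknown price. Let $\underline S$ be the smallest $s\in[0,1]$ with
$$|\widehat S-s|\le\sqrt{2s(1-s)L/n}+L/n,\tag{6}$$
and let $w=4L/(\epsilon n)$. For the prices $-1$ and $2$, set $\underline S=S$ and $w=0$. All these quantities depend on $(j,P)$.

**Plans.** For a plan on our prices, define
$$q_j(\pi)=\sum_P\pi_j(P)\underline S_j(P),\qquad\mathrm{val}(\pi)=\sum_{j,P}p_j\pi_j(P)\big(P\underline S_j(P)-2w_j(P)\big).$$
Let $\Pi$ be the polytope of plans with $\sum_jp_jq_j(\pi)u_j=0$. For unknown $P$, put
$$o_j(P;\pi)=\begin{cases}\pi_j(P)+\epsilon/N&\text{(binary)},\\ \sum_{P'\ge P}\pi_j(P')+\epsilon&\text{(LOB)}.\end{cases}$$
Following the minimax approach to exploration in [DHK+11], choose $\widehat\pi\in\Pi$ to minimize $\max_{\pi'\in\Pi}\Phi(\widehat\pi,\pi')$, where
$$\Phi(\pi,\pi')=\mathrm{val}(\pi')-\mathrm{val}(\pi)+\frac\epsilon\alpha\sum_j\sum_{P\text{ unknown}}\frac{p_j\pi'_j(P)}{o_j(P;\pi)} .$$

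We also use an exploratory plan $\pi^0$. Half of each lottery $\pi^0_j$ is uniform on the unknown prices under binary feedback, or sits at the price $2$ under LOB feedback. The other half is split between $-1$ and $2$ so that $q_j(\pi^0)=1/2$. Since $\sum_jp_ju_j=0$, we have $\pi^0\in\Pi$.

**Algorithm 2 (Portfolio Market Maker).** Obtain $16L$ observations of each pair by one probing stage, of size $16LN$ (binary) or $16L$ (LOB). Then repeat the following for $\ell=0,1,\dots$ until round $T$.

1. Update the estimates. Abort if some $w$ exceeds $1/2$.
2. Set $\widetilde\pi=(1-\epsilon_\ell)\widehat\pi+\epsilon_\ell\pi^0$ and $q_j=q_j(\widetilde\pi)$.
3. Initialize fresh calibrators for $\widetilde\pi$ from a probing stage of size $\lceil8L/\epsilon_\ell\rceil$. Abort if some type has fewer than $L$ successes.
4. Run Algorithm 1 with length $T_\ell$, width $h_\ell$, plan $\widetilde\pi$ and targets $q$.

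### 6.2 Theoretical Guarantees of Algorithm 2

We may assume $T_0\le T$, since otherwise never trading meets the bounds below. Every epoch that starts then has $T_\ell\le2T$ and $\epsilon_\ell\ge\sqrt{Lm\alpha/T}$. There are at most $L$ such epochs, and $\sum_\ell\sqrt{T_\ell/T}\le5$.

**Proposition 6.1.** *Outside a negligible event, there is no abort, and in every epoch*
$$q_j\le a_j(\widetilde\pi)\le6q_j\quad\text{for all }j,\qquad\mathrm{rev}(\widetilde\pi,q)\ge\mathrm{opt}-13\epsilon_\ell-6/N.$$

*Proof.* By Bernstein's inequality, outside a negligible event the true value $S$ always satisfies (6). We argue by induction on the epochs, assuming that all $w\le1/2$. The initial probes ensure this in epoch $0$.

*Step 1: estimation error.* Let $y=\min\{S,1-\underline S\}$. Both $S(1-S)$ and $\underline S(1-\underline S)$ are at most $y$. Applying (6) to $S$ and to $\underline S$ gives
$$0\le S-\underline S\le\sqrt{2\epsilon wy}+\epsilon w/2\le\epsilon+w\min\{S,1-\underline S\}.\tag{7}$$
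For $\widetilde\pi$, this yields $0\le a_j-q_j\le\epsilon+a_j/2$. Since $q_j\ge\epsilon/2$, we get $a_j\le6q_j$. Since $a_j\ge\epsilon/2$, inequality (1) shows that failure to initialize the calibrators is negligible.

For any $\pi\in\Pi$, the revenue of type $j$ after thinning to $q_j(\pi)$ differs from $\sum_P\pi_j(P)P\underline S_j(P)$ by at most $2(a_j-q_j(\pi))$. The thinned plan is balanced, so (7) gives
$$\mathrm{val}(\pi)-2\epsilon\le\mathrm{rev}(\pi,q(\pi))\le\mathrm{opt}.\tag{8}$$

*Step 2: a comparator in $\Pi$.* Let $\pi^*$ be the best balanced plan on our prices. Its revenue is at least $\mathrm{opt}-2/N$, because any price can be rounded down and then offered less often so as to preserve its trade probability. Put $W_\ell=\sum_{j,P}p_j\pi_j^*(P)w_j(P)$.

Form $\pi'$ by replacing each unit of mass of $\pi_j^*$ at $P$ with
$$\lambda_1=(1-\epsilon)(1-w)\ \text{ at }P,\qquad\lambda_2=(1-\epsilon)\big(S-(1-w)\underline S\big)\ \text{ at }-1,$$
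and the remainder at $2$. By (7),
$$\lambda_1\ge\tfrac14,\qquad0\le\lambda_2\le\epsilon+w,\qquad\lambda_1+\lambda_2\le1-\epsilon^2 .$$
Moreover, $\lambda_1\underline S+\lambda_2=(1-\epsilon)S$, so $\pi'\in\Pi$. The contribution of this unit of mass to $\mathrm{val}(\pi')$ is
$$(1-\epsilon)PS-(P+1)\lambda_2-2\lambda_1w\ge PS-3\epsilon-4w,$$
where $\lambda_2=0$ if $P=2$. Therefore
$$\mathrm{val}(\pi')\ge\mathrm{opt}-2/N-3\epsilon-4W_\ell.\tag{9}$$

*Step 3: exploration.* Every plan satisfies $\sum_{P\text{ unknown}}\pi_j(P)/o_j(P;\pi)\le\alpha$. Under binary feedback, each of the $N$ terms is at most one. Under LOB feedback, the inequality $x/(x+z)\le\log(1+x/z)$ bounds the sum by a telescoping sum, which is at most $\log(1+1/\epsilon)\le L$.

Thus $\Phi(\pi,\pi)\le\epsilon$. The function $\Phi$ is continuous, convex in its first argument and affine in its second. The minimax theorem gives
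$$\Phi(\widehat\pi,\pi')\le\epsilon.\tag{10}$$

Write $o=o_j(P;\widehat\pi)$, so that $\alpha o\ge\epsilon$. A draw from $\widetilde\pi_j$ observes $(j,P)$ with probability at least $o/2$. By Proposition 5.3 and (1), outside a negligible event a completed epoch produces at least
$$\frac{c_1oT_\ell}{8m}\ge\frac{c_1C_2L\alpha o}{8\epsilon^2}$$
observations of $(j,P)$. For large $C_2$, the next epoch therefore has $w\le\epsilon_\ell/(64\alpha o)\le1/64$. This closes the induction. Since $\pi'\ge\pi^*/4$, it also shows that the last term of $\Phi(\widehat\pi,\pi')$ is at least $16W_{\ell+1}$.

*Step 4: the recursion.* Let $\Delta_\ell=\mathrm{opt}-\mathrm{val}(\widehat\pi)$, which is at least $-2\epsilon_\ell$ by (8). Combining (9) and (10),
$$16W_{\ell+1}+\Delta_\ell\le4\epsilon_\ell+2/N+4W_\ell,$$
where the first term is omitted in the last epoch.

We have $W_0\le1/2=\epsilon_0$. If $W_\ell\le\epsilon_\ell+1/N$, then
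$$W_{\ell+1}\le(10\epsilon_\ell+6/N)/16\le\epsilon_{\ell+1}+1/N.$$
Hence $\Delta_\ell\le8\epsilon_\ell+6/N$ in every epoch. Mixing in $\pi^0$ costs at most $3\epsilon_\ell$, since $\mathrm{val}\in[-2,1]$. Inequality (8) completes the proof. ∎

**Theorem 6.2.** *Let $H\ge10L^2$. Algorithm 2 trades unit lots, keeps $\|I_t\|_\infty\le H$ for all $t\le T$ with probability one, and satisfies*
$$\mathbb E\big[R_T+\mathrm{Liq}(I_T)\big]\le C\,\frac{T\log(2d)}H+\begin{cases}CL\,m^{1/3}T^{2/3}&\text{binary feedback and }T\ge m^4,\\ CL\sqrt{mT}&\text{LOB feedback.}\end{cases}$$

*Proof.* At most one probe is open at any time. On every sample path, Proposition 5.3 gives
$$\|I_t\|_\infty\le1+6\sum_\ell h_\ell\le1+6L^2+0.3H\le H.$$

All stage lengths are deterministic. Apply Proposition 5.3 conditionally on the history at the start of each epoch, shortening the last epoch as needed. By Proposition 6.1 and the subadditivity of $\mathrm{Liq}$, the execution stages cost at most
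$$C\sum_\ell\Big(\frac{T_\ell\log(2d)}{h_\ell}+\sqrt{LmT_\ell}+T_\ell\epsilon_\ell+\frac{T_\ell}N\Big)\le C'\Big(\frac{T\log(2d)}H+\sqrt{Lm\alpha T}+\frac TN\Big).$$
Here we used $T_\ell/h_\ell\le100\sqrt{T_\ell T}/H$.

Each probing round costs $O(1)$. Under LOB feedback, there are $O(mL\sum_\ell1/\epsilon_\ell)=O(\sqrt{mT})$ such rounds. Under binary feedback, $\sum_\ell1/\epsilon_\ell=O(N)$, so there are $O(m^2LN)$. This is $O(Lm^{1/3}T^{2/3})$ when $T\ge m^4$. Substituting $N$ and $\alpha$ finishes the proof. ∎

### 6.3 Lower Bound

**Theorem 6.3.**

1. *Let $d\ge2$, $m\ge4d$, $H\ge\log(2d)$ and $T\ge CdH^2$. There is a market in which every policy with $\|I_t\|_\infty\le H$ for all $t$ has $\mathbb ER_T\ge cT\log(2d)/H$. This holds even if the policy chooses sizes and knows all future arrivals.*
2. *Let $T\ge m$. Even without a limit, every unit-lot learner has worst-case expected regret at least $cm^{1/3}T^{2/3}$ under binary feedback, and at least $c\sqrt{mT}$ under LOB feedback.*

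*Proof.* For part 1, the instruments are the assets $e_1,\dots,e_d$ and the index $\mathbf 1/d$. Each side of the index has probability $1/4$, and each side of an asset has probability $1/(4d)$. All takers value the assets at $0$ and the index at $1$. Buying every asset offered and serving every index buyer is balanced, so $\mathrm{opt}\ge1/4$.

Consider a block of $4d\tau$ rounds, where $\tau\ge\log(2d)$ is an integer. The revenue in the block is at most the net amount $Y$ of the index sold. Let $M_i$ count the sellers of asset $i$, so that $\mathbb EM_i=\tau$. Position $i$ changes by at most $M_i-Y/d$ and by at least $-2H$. Hence
$$Y\le d\big(\min_iM_i+2H\big).$$

We claim that $\mathbb E\min_iM_i\le\tau-c_0\sqrt{\tau\log(2d)}$ for some $c_0\in(0,1]$.

Suppose first that $\log d\ge27$. The reverse Chernoff bound of [KY15] states that a binomial variable with mean $\tau$ and success probability at most $1/2$ is at most $(1-x)\tau$ with probability at least $e^{-9x^2\tau}$, provided $0<x\le1/2$ and $x^2\tau\ge3$. Take $x^2\tau=(\log d)/9$. Multinomial counts are negatively associated [DR98], so some $M_i$ is at most $(1-x)\tau$ with probability at least $1-(1-1/d)^d\ge1/2$. Since $\mathbb E(M_1-\tau)_+\le\sqrt\tau/2$,
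$$\tau-\mathbb E\min_iM_i\ge\tfrac16\sqrt{\tau\log d}-\tfrac12\sqrt\tau\ge c\sqrt{\tau\log d}.$$

Now suppose that $\log d<27$. The variable $M_1-M_2$ has second moment $2\tau$ and fourth moment at most $14\tau^2$. By Hölder's inequality,
$$\tau-\mathbb E\min\{M_1,M_2\}=\tfrac12\mathbb E|M_1-M_2|\ge c\sqrt\tau.$$
This proves the claim.

Choose $\tau=\lceil9H^2/(c_0^2\log(2d))\rceil$. Each complete block then has expected regret at least $dH$, and there are at least $T/(8d\tau)$ complete blocks. Each leftover round earns at most $1/4$ in expectation. Thus $\mathbb ER_T\ge TH/(8\tau)$, which proves part 1.

For part 2, take one asset, with $m/2$ buyer types and $m/2$ seller types, all equally likely. Sellers have valuation $0$, so the benchmark collects the monopoly revenue from every buyer type.

Posted pricing over $n$ rounds has priors that force expected regret $\Omega(n^{2/3})$ under binary feedback [KL03]. Under full feedback, the usual two-point test forces $\Omega(\sqrt n)$, using valuations $1/2$ and $1$ with probabilities $1/2\pm c/\sqrt n$. Draw the distributions of the buyer types independently from the relevant prior, with $n=\lfloor T/m\rfloor$.

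Other types carry no information about a given type. That type arrives at least $n$ times with probability at least $1/2$, and every arrival has nonnegative expected regret. Summing over the buyer types proves part 2. ∎

If $T<CdH^2$, then $T\log(2d)/H=O(\sqrt{dT}\log(2d))$, which part 2 covers up to a logarithm when $m\ge4d$. Theorems 6.2 and 6.3 therefore give the minimax rates stated in the abstract for $d\ge2$ and $m\ge4d$.

In the market of part 1, a maker who balances each instrument separately earns at most zero. All revenue comes from offsetting one instrument against others.

## 7 General Risk Limits

Let $U$ be a finite symmetric set spanning $\mathbb R^d$, with no restriction on norms, and let $K$ be a symmetric convex body. For a given market, let $\mathrm{REV}_T$ be the best expected revenue of an online policy that knows the distributions, chooses sizes, and stays in $K$. Define the *price of inventory* as
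$$\mathrm{Price}(U,K)=\sup\ \limsup_{T\to\infty}\Big(1-\frac{\mathrm{REV}_T}{T\cdot\mathrm{opt}}\Big),$$
where the supremum is over markets with exposures in $U$ and $\mathrm{opt}>0$.

The *hereditary discrepancy* of $U$ is
$$\mathrm{hd}(U,K)=\max_{U'\subseteq U}\ \min_{s\in\{\pm1\}^{U'}}\Big\|\sum_{u\in U'}s_uu\Big\|_K .$$
We use two related quantities:
$$\beta=\max\ \mathrm{vol}_k\Big\{y\in\mathbb R^k:\sum_iy_iv_i\in K\Big\}^{-1/k},\qquad\lambda=\inf\ \mathbb E\|AG\|_K .$$
The maximum is over $k\ge1$ and linearly independent $v_1,\dots,v_k\in U$. The infimum is over invertible matrices $A$ with $\|A^{-1}u\|_2\le1$ for all $u\in U$. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT18] proved that
$$\mathrm{hd}(U,K)\le C\log(2d)\,\beta,\qquad\lambda\le C\log^{C}(2d)\,\mathrm{hd}(U,K).\tag{11}$$

**Theorem 7.1.** *For all $U$ and $K$,*
$$c\min\{1,\beta\}\le\mathrm{Price}(U,K)\le\min\big\{1,\ 24\sqrt{\log(2d+2)}\,\lambda\big\}.$$
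*By (11), the price of inventory therefore equals $\min\{1,\mathrm{hd}(U,K)\}$ up to factors polylogarithmic in $d$.*

*Proof.* Never trading gives the upper bound $1$. Theorem 4.3, applied to $A^{-1}U$ and $A^{-1}K$, gives the other upper bound.

For the lower bound, let $v_1,\dots,v_k$ attain $\beta$, and let $B\subset\mathbb R^k$ be the corresponding body, of volume $\beta^{-k}$. Take the $2k$ types $\pm v_i$ with equal probabilities. Sellers have valuation $0$ and buyers have valuation $1$, so $\mathrm{opt}=1/2$.

In the basis $(v_i)$, the inventory stays in $B$. Revenue is thus at most half the total size traded, plus a constant independent of $T$. With $b=\lceil1/\beta\rceil$, it suffices to show that an expected fraction $c/b$ of the requested volume goes unfilled.

*Counting lattice points.* By the maximality of $\beta$, every coordinate section of $B$ of dimension $k-i$ has volume at least $\beta^{-(k-i)}$. For an $i$-dimensional subspace $E$, the Rogers–Shephard inequality [RS58] states that
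$$\mathrm{vol}_i(\mathrm{proj}_EB)\,\mathrm{vol}_{k-i}(B\cap E^\perp)\le\binom ki\mathrm{vol}_k(B).$$
Hence every $i$-dimensional coordinate projection of $B$ has volume at most $\binom kib^i$. Expanding the volume of a sum with a cube in terms of these projections gives
$$\mathrm{vol}_k\big(2B+[-\tfrac32b,\tfrac32b]^k\big)\le\sum_{i=0}^k\binom ki^2(2b)^i(3b)^{k-i}\le(10b)^k .$$
It follows that $2B+[-b,b]^k$ contains at most $(10b)^k$ integer points.

The $\ell_1$-ball of radius $bk$ is covered by the cubes $bz+[-b,b]^k$ with $z\in\mathbb Z^k$ and $\|z\|_1\le k$. There are at most $8^k$ of these. So at most $(80b)^k$ integer points lie within $\ell_1$-distance $bk$ of $2B$.

*Unfilled volume.* Put $s=320b$. The sum $Z$ of the requests in a block of $n=s^2k$ rounds is the endpoint of a simple random walk on $\mathbb Z^k$. Fourier inversion and the inequality $|y|^n\le e^{-n(1-y)}+e^{-n(1+y)}$ give, for every $z$,
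$$\Pr(Z=z)\le2\Big(\frac1{2\pi}\int_{-\pi}^\pi e^{-s^2(1-\cos t)}\,dt\Big)^k\le2s^{-k}.$$
With probability at least $1-2\cdot4^{-k}\ge1/2$, the point $Z$ is therefore at $\ell_1$-distance more than $bk$ from $2B$.

The inventory change over the block lies in $2B$, so the unfilled volume is at least this distance. The expected unfilled fraction is at least $bk/(2n)\ge c/b$. ∎

## 8 Final Discussion

For one asset, a position limit costs order $T/H$. For $d$ assets traded through arbitrary instruments of norm at most one, it costs order $T\log d/H$. Learning adds only the regret of unconstrained posted pricing, up to logarithmic factors. For other risk limits, the cost is governed by how well the instruments can be balanced by a choice of signs.

### 8.1 Open Problems

- Theorem 4.3 holds forever but uses partial fills, whereas Theorem 6.2 uses unit lots and needs $H\ge C\log^2(2mdT)$. Can unit lots achieve a loss of $O(\log d/H)$ over an infinite horizon?
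- Can the request frequencies also be learned, and can the condition $T\ge m^4$ be removed under binary feedback?
- Our policies use explicit integrals and convex programs, with no dynamic programming over inventories. We have not analyzed their running time in finite precision.
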